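# Kernel-Independent Stability of Joint Detrending and Blind Deconvolution for Three or More Nonresonant Spikes Spanning More Than the Kernel Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one record of overlapping peaks determine its trend, its kernel and its spikes? We prove a stability theorem under three conditions. There are $K\ge3$ spikes, their span exceeds the support length allowed for the kernel, and their positions avoid finitely many integer relations. The kernel is otherwise an arbitrary square-integrable function. Any rival explanation with at most $K$ spikes and a small enough relative high-pass misfit reproduces every individual filtered peak, up to a constant times that misfit. The constant does not depend on the kernel. For band-limited trends, this gives uniqueness and Lipschitz recovery of the peaks and the trend. For Sobolev trends and small enough relative errors, amplitude ratios are recovered with the order of error that is optimal when the kernel is known. The constant is not explicit, and depends on $K$, the amplitude range and the distance to resonance, among other fixed parameters. We give no efficient algorithm.

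## I. Introduction and background

A chromatogram or a spectrum is commonly described by

$$y=h*s+t+n,\qquad s=\sum_{j=1}^K a_j\delta_{x_j}. \tag{1}$$

The **spike train** $s$ carries positions and amounts. The **kernel** $h$ is an unknown peak shape with short support. The **trend** $t$ moves the reference level, and $n$ is **noise**. The analyst wants the individual peaks $p_j=a_jh(\cdot-x_j)$, which may overlap heavily.

Zheng, Chouzenoux and Duval [1] estimate $h$, $s$ and $t$ together. Their method, PENDANTSS, combines the high-pass data fit of BEADS [2] with a norm-ratio penalty. They prove convergence to a critical point and report gains over detrending first. This leaves a basic question open: must a sparse explanation that fits the filtered data be close to the true one?

Existing guarantees for blind deconvolution have no trend and restrict the kernel or the data. Exact recovery is known for incoherent kernels and long random spike trains [3]. It is also known for invertible kernels, given a rough initial guess [4]. Off the grid, the kernel is placed in a known low-dimensional subspace and the spikes are separated or isolated [5], [6]. Other work uses several records [7] or generic dictionaries [8], [9]. In the canonical basis, sparsity alone leaves ambiguities [10].

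A different line of work relies on factorization. Multidimensional blind deconvolution is generically unique because multivariate polynomials are generically irreducible [11]. One-dimensional exponential sums with independent frequencies behave similarly [12]. Coprime ones have few common zeros [13], and common factors of sparse polynomials are governed by small integer relations between exponents [14]. For rationally independent positions, with no trend or noise, uniqueness can be deduced from [12], [13]. We know of no corresponding stability estimate.

Our contributions are (i) a formulation covering band-limited and Sobolev trends (Section II), (ii) a stability theorem for nonresonant trains of at least three spikes spanning more than the kernel support, with one constant for all kernels (Section III), and (iii) the resulting recovery guarantees, including for sampled data (Section IV).

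## II. Proposed problem formulation

### A. High-pass peak/trend separation

Fix an integer $K\ge3$ and lengths $0<L<D$ and $W>0$. A *kernel* is any $h\in L^2(\mathbb R)$ supported in $[-L/2,L/2]$. All spikes lie in $[-W,W]$. The record is observed on the whole line, so no peak is cut off.

Write $\hat f(z)=\int f(x)e^{-ixz}\,dx$. As in [1], [2], the trend is suppressed by a filter $H$. We denote its frequency response by $m$ and set

$$\|f\|_m^2=\|Hf\|_2^2=\frac1{2\pi}\int m(\xi)^2|\hat f(\xi)|^2\,d\xi .$$

**Definition 1.** A bounded measurable $m\ge0$ is *$(\kappa,\beta,\Omega)$-admissible* if there is a set $\Theta$, meeting every interval of length $\Omega$ in measure at least $1$, such that

$$m(\omega)\le\kappa(1+|\omega-\xi|)^\beta\,m(\xi)\qquad(\omega\in\mathbb R,\ \xi\in\Theta). \tag{2}$$

Three examples are:

- the ideal filter $1_{\{|\xi|\ge c_0\}}$, with parameters $(1,0,2c_0+1)$;
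- the filter $|\xi|^\beta/(c_0^\beta+|\xi|^\beta)$, with parameters $(1,\beta,3)$ for every cutoff $c_0>0$;
- the weight $\min\{1,\lambda(1+|\xi|)^\beta\}$, with parameters $(1,\beta,1)$ for every $\lambda>0$.

### B. Nonresonant spike trains

**Definition 2.** For an integer $M\ge1$ and $\gamma>0$, let $\mathcal X(M,\gamma)$ be the set of positions $x_1<\dots<x_K$ in $[-W,W]$ such that $x_K-x_1\ge D$ and

$$\Big|\sum_j k_jx_j\Big|\ge\gamma\quad\text{for all }k\in\mathbb Z^K\setminus\{0\}\text{ with }\sum_jk_j=0,\ \max_j|k_j|\le M. \tag{3}$$

This set is compact. Positions that satisfy (3) for some $\gamma>0$ are called *$M$-nonresonant*. For fixed $M$, this excludes finitely many hyperplanes, and (3) excludes a set of measure $O(\gamma)$. For $K=3$, it suffices that the ratio of the two gaps is not a fraction with both terms at most $M$.

Condition (3) forces gaps of at least $\gamma$. However, $\gamma$ may be arbitrarily small compared with $L$, and no peak needs to be isolated.

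## III. Proposed estimator and stability

### A. Problem structure

A shift or a scale factor can be moved between $h$ and $s$ without changing $h*s$. We therefore compare quantities that these operations preserve. For a rival pair $h'$, $s'=\sum_{j=1}^Ka_j'\delta_{x_j'}$ with $x_1'\le\dots\le x_K'$, set

$$p_j'=a_j'h'(\cdot-x_j'),\qquad \Delta_j=(x_j'-x_1')-(x_j-x_1).$$

A train with fewer than $K$ spikes is written in this form by repeating a position with amplitude zero.

### B. Proposed estimator

Given a tolerance $\varepsilon$, consider the kernels $h'$ and the positive spike trains $s'$ such that

$$\|H(y-h'*s')\|_2\le\varepsilon. \tag{4}$$

Choose any such pair with the fewest spikes, and put $t'=(\mathrm{Id}-H)(y-h'*s')$. The data fit and the trend formula are those of [1]. The spike count replaces the norm ratio, and $K$ need not be known.

### C. Stability result

**Theorem 1.** *There is an integer $M=M(K,L,D,W)$ with the following property. For all $\gamma>0$, $A\ge1$ and $(\kappa,\beta,\Omega)$, there are $\rho\in(0,\gamma/2)$ and $C<\infty$ such that the statements below hold.*

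*Let $x\in\mathcal X(M,\gamma)$ and $1/A\le|a_j|\le1$. Let $s'$ have positions in $[-W,W]$ and arbitrary complex amplitudes. Let $h,h'$ be any kernels and $m$ any $(\kappa,\beta,\Omega)$-admissible response. Put $e=\|h*s-h'*s'\|_m$.*

*(a) If $\max_j|\Delta_j|\le\rho$, then $\max_j\|p_j-p_j'\|_m\le Ce$.*

*(b) Otherwise, $\|h\|_m\le Ce$.*

The proof is in the supplementary material. A rival with fewer than $K$ spikes falls under (b), because $\rho<\gamma/2$. Hence, once $Ce<\|h\|_m$, the rival has exactly $K$ spikes and **each of its peaks is within $Ce$ of the true one**.

Neither this relative threshold nor $C$ depends on the kernel. The kernel may be smooth, highly coherent or oscillating, and its spectrum may vanish at many points. The order $e$ is optimal even for a known kernel, as changing one amplitude shows.

## IV. Recovery results

In Corollaries 1–3, $x\in\mathcal X(M,\gamma)$ and $a_j\in[1/A,1]$. The constants $c,C>0$ depend only on $K,L,D,W,\gamma,A$ and the admissibility parameters.

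### A. Peak parameters

**Corollary 1.** *If $\|H(t+n)\|_2\le\varepsilon<c\|h\|_m$, the estimator returns exactly $K$ spikes. For every $j$,*

$$\|p_j-p_j'\|_m\le C\varepsilon,\qquad \Big|\frac{a_j'}{a_1'}-\frac{a_j}{a_1}\Big|\le\frac{C\varepsilon}{\|h\|_m},\qquad \|h(\cdot-\Delta_j)-h\|_m\le C\varepsilon. \tag{5}$$

*Proof.* The true pair satisfies (4). So the output has at most $K$ spikes, and $e\le2\varepsilon$. For small $c$, case (b) is impossible, which gives the count and the first bound.

The norm is translation invariant, so $|a_j'\|h'\|_m-a_j\|h\|_m|\le C\varepsilon$. The second bound follows for small $c$.

Finally, $p_j'=(a_j'/a_1')\,p_1'(\cdot-x_j'+x_1')$. Replacing the primed peaks and the primed ratio by the true ones costs $O(\varepsilon)$. The two sides then differ by $a_j[h(\cdot-x_j)-h(\cdot-x_j-\Delta_j)]$, which gives the third bound. ∎

The proof uses only $e\le2\varepsilon$, positivity and the spike count. It thus applies to the output of any algorithm that satisfies (4) with at most $K$ positive spikes.

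### B. Band-limited trends

**Corollary 2.** *Let the spectrum of $t$ be a compact subset of $(-c_0,c_0)$, and let $H$ be the ideal filter with cutoff $c_0$. If $\|n\|_2\le\varepsilon<c\|h\|_2$, then*

$$\max_j\|p_j-p_j'\|_2+\|t-t'\|_2\le C\varepsilon .$$

*In particular, with $\varepsilon=0$, all peaks and the trend are recovered exactly for every nonzero kernel.*

*Proof.* Fact F2 of the supplementary material gives $\|f\|_2\le C\|f\|_m$ for $f$ supported in $[-W-L,W+L]$. Apply Corollary 1, and use $t'-t=(\mathrm{Id}-H)(h*s-h'*s'+n)$. ∎

The trend may be arbitrarily large. By Cauchy–Schwarz, peak areas are also recovered within $O(\varepsilon)$, although $H$ removes frequency zero.

### C. Sobolev trends

For $\beta>0$, define the norm of the Sobolev space $\mathcal H^\beta$ by the weight $(1+|\xi|)^\beta$.

**Corollary 3.** *(i) Assume $\|t\|_{\mathcal H^\beta}\le T$ and $\|n\|_2\le\varepsilon$, with $T,\varepsilon>0$. Set $m=\min\{1,(\varepsilon/T)(1+|\xi|)^\beta\}$. If $\varepsilon<c\|h\|_m$, the estimator with tolerance $2\varepsilon$ satisfies (5).*

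*(ii) In the setting of (i), let $A>1$ and $j\ge2$. Even given $h$ and $x$, no method has worst-case error below $\varepsilon/(2\|h\|_m)$ on $a_j/a_1$.*

*(iii) Assume $n=0$, $t\in\mathcal H^\beta$ and $h\notin\mathcal H^\beta$. In any decomposition $y=h'*s'+t'$ with at most $K$ positive spikes and $t'\in\mathcal H^\beta$, the train $s'$ equals $s$ up to shift and scale.*

*Proof.* (i) We have $\|H(t+n)\|_2\le2\varepsilon$, so Corollary 1 applies.

(ii) Let $\|f\|_m\le\varepsilon$. Splitting $\hat f$ between $\{m<1\}$ and $\{m=1\}$ writes $f$ as an allowed trend plus an allowed noise. Take $f=\pm\varepsilon h(\cdot-x_j)/\|h\|_m$. Then two trains whose $j$th amplitudes differ by $\varepsilon/\|h\|_m$ can produce the same record. For small $c$, the sign can be chosen to keep both amplitudes in $[1/A,1]$. Since $a_1\le1$, the bound follows.

(iii) Use $m_u=\min\{u,(1+|\xi|)^\beta\}$ and let $u\to\infty$. Then $e\le\|t-t'\|_{\mathcal H^\beta}$, while $\|h\|_{m_u}\to\infty$. By (5), the amplitude ratios agree and $h(\cdot-\Delta_j)-h\in\mathcal H^\beta$.

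If $\Delta_j\ne0$, telescoping gives $h(\cdot-k\Delta_j)-h\in\mathcal H^\beta$ for every integer $k$. For large $k$ the two supports are disjoint, and a smooth cutoff gives $h\in\mathcal H^\beta$. This is a contradiction. ∎

Under the hypotheses of (i), not knowing the kernel therefore costs only a constant factor on amplitude ratios. The roughness assumption in (iii) is necessary: if $h\in\mathcal H^\beta$, the whole peak signal is itself a trend.

### D. Sampled data

Take $W=1$ and consider (1) on $\mathbb Z$, with zero padding as in [1]. Kernels are supported on a fixed block of at most $LN$ samples. Spikes lie in $\{0,\dots,N\}$, and the true indices $i_1<\dots<i_K$ satisfy $i_K-i_1\ge DN$.

**Corollary 4.** *(i) Let $(i_j/N)_j$ be $M$-nonresonant, which excludes $O(N^{K-1})$ supports. Let $n=0$, and require trend spectra to avoid a given open arc. For every nonzero kernel and all nonzero amplitudes, the decomposition is unique up to shift and scale among those with at most $K$ spikes.*

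*(ii) If $(i_j/N)_j\in\mathcal X(M,\gamma)$, Theorem 1 holds for filtered $\ell^2$ norms, with constants independent of $N$. It applies to every digital filter whose gain $g$ makes $\xi\mapsto g(\xi/N)$ admissible with fixed parameters.*

*Proof.* Represent kernels by step functions with step $1/N$, and place the spikes at $i_j/N$. Convolution is preserved. Let $\tilde v$ be the step function of a sequence $v$, and let $m(\xi)=g(\xi/N)$. The identity $\sum_k\operatorname{sinc}^2(u+\pi k)=1$, with $\operatorname{sinc}u=\sin(u)/u$, gives $\|\tilde v\|_m^2=N^{-1}\|Hv\|_2^2$. This proves (ii).

For (i), the difference of the two peak signals has finite support, and its spectrum vanishes on an arc. It is therefore zero. Rescale the amplitudes and apply (ii) with $g=1$, $\gamma=1/N$ and a suitable $A$. ∎

## V. Conclusion and perspectives

For three or more nonresonant spikes spanning more than the kernel support, the high-pass data fit controls every individual filtered peak, uniformly over kernels. Neither a kernel model nor an isolated peak is needed.

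Several questions remain. Our compactness arguments give no values for $M$ and $C$, which may grow quickly with $K$. Records that cut through peaks are not covered. We also do not show that the norm-ratio algorithm of [1], or any efficient algorithm, finds a sparsest solution of (4).

## References

[1] P. Zheng, E. Chouzenoux, L. Duval, "PENDANTSS: PEnalized Norm-ratios Disentangling Additive Noise, Trend and Sparse Spikes," arXiv:2301.01514.

[2] X. Ning, I. Selesnick, L. Duval, "Chromatogram baseline estimation and denoising using sparsity (BEADS)," *Chemometr. Intell. Lab. Syst.*, 2014.

[3] H.-W. Kuo, Y. Zhang, Y. Lau, J. Wright, "Geometry and symmetry in short-and-sparse deconvolution," arXiv:1901.00256.

[4] Q. Sun, D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053.

[5] Y. Chi, "Guaranteed blind sparse spikes deconvolution via lifting and convex optimization," arXiv:1506.02751.

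[6] V. Debarnot, P. Weiss, "Blind inverse problems with isolated spikes," arXiv:2111.02093.

[7] W. Wang, B. Guo, Z. Yang, S. Chen, J. Shi, "Jointly sparse blind deconvolution via Riemannian optimization," arXiv:2608.04465.

[8] Y. Li, K. Lee, Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," *IEEE Trans. Inf. Theory*, 2017.

[9] M. Kech, F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," *SIAM J. Appl. Algebra Geom.*, 2017.

[10] S. Choudhary, U. Mitra, "Fundamental limits of blind deconvolution, Part II: Sparsity-ambiguity trade-offs," preprint, 2015.

[11] R. Lane, R. Bates, "Automatic multidimensional deconvolution," *J. Opt. Soc. Am. A*, 1987.

[12] J. F. Ritt, "A factorization theory for functions $\sum a_ie^{\alpha_ix}$," *Trans. Amer. Math. Soc.*, 1927.

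[13] A. Levin, J. T.-Y. Wang, "Greatest common divisors of analytic functions and Nevanlinna theory on algebraic tori," *J. Reine Angew. Math.*, 2020.

[14] M. Filaseta, A. Granville, A. Schinzel, "Irreducibility and greatest common divisor algorithms for sparse polynomials," in *Number Theory and Polynomials*, 2008.

[15] R. E. Langer, "On the zeros of exponential sums and integrals," *Bull. Amer. Math. Soc.*, 1931.

[16] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, 2001.

[17] A. Beurling, *Collected Works, Vol. 2: Harmonic Analysis*, Birkhäuser, 1989.

---

# Supplementary Material

## I. Proof of Theorem 1

The idea is that $\hat s$ has more zeros than the transform of a kernel can absorb. We show that a rival train shares almost none of them unless it has the same positions up to a shift. We then make this uniform over all frequency windows, using Beurling's method of limits of translates [17].

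Set $\eta=(D-L)/3$ and $\sigma=(L+\eta)/2$, so that $2\sigma+\eta<D$. The norm $\|\cdot\|_\infty$ is taken on $\mathbb R$. Let $B_b$ be the space of entire functions that are bounded on $\mathbb R$ and satisfy $|F(z)|\le\|F\|_\infty e^{b|\operatorname{Im}z|}$. Its closed balls are compact for locally uniform convergence. All limits of functions below are locally uniform.

An *exponential polynomial* is a finite sum $\sum_kq_k(z)e^{-iy_kz}$, with polynomial coefficients and real *frequencies* $y_k$. Exponentials with distinct frequencies are linearly independent over $\mathbb C(z)$. We use three classical facts.

- **F1** [15]. Let $P=\sum_jc_je^{-ix_jz}$, with nonzero constants $c_j$ and $x_1<\dots<x_K$. Its zeros lie in a horizontal strip. Counted with multiplicity, $(x_K-x_1)r/\pi+O(1)$ of them satisfy $|\operatorname{Re}z|\le r$.
- **F2** (Logvinenko–Sereda; see [16]). If $\Theta$ is as in Definition 1 and $R\in B_b\cap L^2$, then $\|R\|_\infty+\|R\|_2\le C(b,\Omega)\|R\|_{L^2(\Theta)}$.
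- **F3.** Let $E_n,G_n$ be entire, with $E_n\to E\not\equiv0$ and $E_nG_n$ convergent. Then $G_n$ converges to an entire function. This follows from the maximum principle on circles that avoid the zeros of $E$.

We begin with an irreducibility property of the type used by Ritt [12].

**Lemma 1.** *Let $\Bbbk$ have characteristic zero. Let $P\in\Bbbk[\mathbb Z^d]$ be a Laurent polynomial with $K\ge3$ terms and affinely independent exponents. Then $P$ is irreducible. If $P$ divides a nonzero $Q$ with at most $K$ terms, then $Q/P$ is a monomial.*

*Proof.* Let $e_1,\dots,e_K$ be the exponents. Complete the vectors $e_j-e_1$, $j\ge2$, to a basis of $\mathbb Q^d$. Divide this basis by an integer $\ell$ such that the resulting lattice contains $\mathbb Z^d$. In the corresponding variables, $P$ is a monomial times

$$c_1+c_2Y_2^\ell+\dots+c_KY_K^\ell .$$

As a polynomial in $Y_2$, this has constant term $c_1+c_3Y_3^\ell+\dots+c_KY_K^\ell$. That term is nonconstant, since $K\ge3$. It is squarefree, since its derivative in $Y_3$ is a monomial and $c_1\neq0$. Eisenstein's criterion gives irreducibility in the larger ring. The units of both Laurent rings are the nonzero monomials, so $P$ is irreducible.

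Newton polytopes add under multiplication. If $P$ divides $Q$, the polytope of $Q$ therefore has dimension at least $K-1$. So $Q$ has exactly $K$ terms, with affinely independent exponents. It is then irreducible too, and $Q/P$ is a unit. ∎

The next lemma defines $M$. It produces a combination of $P$ and $Q$ whose frequencies lie in a short interval. Dimension counts modulo two coprime polynomials also underlie [13].

**Lemma 2.** *There is $M=M(K,W,\eta)$ with the following property. Let $P=\sum_{j=1}^Kc_je^{-ix_jz}$ have nonzero constant coefficients and $M$-nonresonant frequencies in $[-W,W]$. Let $Q\ne0$ be an exponential polynomial with at most $K$ frequencies, all in $[-W,W]$. Then one of the following holds.*

*(i) The frequencies of $Q$ are exactly $x_1+\tau,\dots,x_K+\tau$, for some $\tau$.*

*(ii) There are exponential polynomials $U,V$ such that $S=UP+VQ$ is nonzero and has all its frequencies in an interval of length $\eta$.*

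*Proof.* Suppose there is a counterexample $(P_n,Q_n)$ for every $M=n$. List the frequencies of $P_n$, then those of $Q_n$, as $w^{(n)}\in[-W,W]^{2K}$. Repetitions with zero coefficient are allowed for $Q_n$. Define $\phi_n(k)=k\cdot w^{(n)}$ on $\mathbb Z^{2K}$.

*Step 1: lifting to a fixed ring.* Pass to a diagonal subsequence along which each $k$ lies in $\ker\phi_n$ either for all large $n$ or for no large $n$. The vectors of the first kind form a subgroup $\Lambda$, and $\mathbb Z^{2K}/\Lambda$ is torsion free. Identify this quotient with $\mathbb Z^d$.

Since $\Lambda$ is finitely generated, $\phi_n$ descends to $\mathbb Z^d$ for large $n$. It is injective on any fixed finite set for large $n$. Its values on the basis vectors are bounded uniformly in $n$.

Let $e_1,\dots,e_{2K}\in\mathbb Z^d$ be the images of the standard basis of $\mathbb Z^{2K}$. By nonresonance, $e_1,\dots,e_K$ are affinely independent, so $d\ge2$.

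Put $\Bbbk=\mathbb C(z)$. Lift $P_n,Q_n$ to $\tilde P,\tilde Q\in\Bbbk[\mathbb Z^d]$ by replacing the exponential of frequency $w^{(n)}_j$ with $Y^{e_j}$. The ring homomorphism $Y^g\mapsto e^{-i\phi_n(g)z}$ maps the lifts back to $P_n,Q_n$.

If $\tilde P$ divides $\tilde Q$, Lemma 1 gives (i), which is excluded. After multiplication by fixed monomials, we may thus regard $\tilde P,\tilde Q$ as ordinary polynomials, with $\tilde P$ irreducible and not dividing $\tilde Q$. Their total degrees $p,q$ are bounded independently of $n$.

*Step 2: counting dimensions.* Let $\mathcal V_r$ be the space of polynomials of total degree at most $r$. Its dimension is $\nu(r)=\binom{r+d}{d}$. For $r\ge p+q$, consider

$$\mathcal V_{r-p}\times\mathcal V_{r-q}\to\mathcal V_r,\qquad(U,V)\mapsto U\tilde P+V\tilde Q .$$

By coprimality, its kernel consists of the pairs $(Z\tilde Q,-Z\tilde P)$ with $Z\in\mathcal V_{r-p-q}$. Its image therefore has codimension

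$$\nu(r)-\nu(r-p)-\nu(r-q)+\nu(r-p-q)=O(r^{d-2}).$$

The $\nu(r)$ monomials of $\mathcal V_r$ have frequencies $\phi_n(g)$ in an interval of length $O(r)$. So some interval of length $\eta$ contains the frequencies of at least $c\,r^{d-1}$ monomials. The constants here do not depend on $n$.

Fix $r$ large. The span of these monomials then contains a nonzero element $\tilde S$ of the image. For large $n$, $\phi_n$ is injective on the exponents of $\mathcal V_r$, so $\tilde S$ maps to a nonzero function. Clearing denominators in $z$ gives (ii), a contradiction. ∎

**Lemma 3.** *Let $P,Q$ be as in Lemma 2, with $x_K-x_1\ge D$. Let $G\not\equiv0$ be entire and bounded by a polynomial in $|z|$ times $e^{\sigma|\operatorname{Im}z|}$. If $QG/P$ is entire, then alternative (i) holds.*

*Proof.* Otherwise take $S=UP+VQ$ from (ii). After multiplication by an exponential, its frequencies lie in $[-\eta/2,\eta/2]$. The function $SG/P=UG+V(QG/P)$ is entire. So $SG\not\equiv0$ vanishes at all zeros of $P$, with multiplicity.

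Let $Z(u)$ count the zeros of $SG$ in $|z|\le u$. By F1 and Jensen's formula,

$$\frac{Dr}{\pi}-O(\log r)\le\int_1^r\frac{Z(u)}u\,du\le\frac{(2\sigma+\eta)r}{\pi}+O(\log r).$$

This contradicts $2\sigma+\eta<D$. ∎

Rival spikes may collide and have huge amplitudes. The next lemma, a variant of Turán's inequality, handles this case. For $y\in[-W,W]^K$, let $Q$ solve

$$\prod_{k=1}^K(\partial_z+iy_k)\,Q=0. \tag{6}$$

Set $Q_0=Q$ and $Q_k=(\partial_z+iy_k)Q_{k-1}$. Define $N_Q(\xi)=\sum_{k=0}^{K-1}|Q_k(\xi)|$.

**Lemma 4.** *The pairs $(y,Q)$ satisfying (6) and $N_Q(0)=1$ form a compact family. For real $\xi,\omega$ and entire $G$,*

$$N_Q(\omega)\le C(1+|\omega-\xi|)^{K-1}N_Q(\xi), \tag{7}$$

$$|G(\xi)|\,N_Q(\xi)\le C\max_{|z-\xi|\le1}|Q(z)G(z)|, \tag{8}$$

*where $C$ depends only on $K$ and $W$.*

*Proof.* Solutions of (6) depend continuously on $y$ and on $(Q_k(0))_{k<K}$. This gives compactness.

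We have $Q_K=0$ and $\partial_z(e^{iy_kz}Q_{k-1})=e^{iy_kz}Q_k$. Integrating along the real line, from $k=K$ down to $k=1$, gives (7).

For (8), translate and normalize so that $\xi=0$ and $N_Q(0)=1$. Each member of the compact family is nonzero, so it has no zero on some circle $|z|=r\le1$. By compactness, the circle can be chosen so that $|Q|\ge c>0$ on it, with $c$ uniform. Apply the maximum principle to $G$. ∎

We can now prove the theorem for supremum norms in frequency.

**Lemma 5.** *Let $s,s'$ be as in Theorem 1, and put $P=\hat s$, $Q=\hat{s}'$. For $F,G\in B_\sigma$, set $R=PF-QG$. There are $\rho\in(0,\gamma/2)$ and $C$, depending only on $K,L,D,W,\gamma,A$, such that:*

*(a) if $\max_j|\Delta_j|\le\rho$, then $\|a_je^{-ix_jz}F-a_j'e^{-ix_j'z}G\|_\infty\le C\|R\|_\infty$ for all $j$;*

*(b) otherwise, $\|F\|_\infty\le C\|R\|_\infty$.*

*Proof.* A real translation of $z$ changes only the phases of the amplitudes, so it preserves the hypotheses. In each contradiction argument, we omit the sequence index and pass to subsequences. In particular, $x\to x^*\in\mathcal X(M,\gamma)$ and $P\to P^*=\sum_ja_j^*e^{-ix_j^*z}$, with all $a_j^*\ne0$.

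**(a)** Put $\tau=x_1'-x_1$ and

$$u_j=\frac{a_j'}{a_j}e^{-i\Delta_jz},\qquad v_j=u_1-u_j,\qquad F_1=e^{i\tau z}F-u_1G.$$

The function $u_1$ is constant, $v_1=0$ and $F_1\in B_{\sigma+2W}$. Direct substitution gives

$$e^{i\tau z}\big(a_je^{-ix_jz}F-a_j'e^{-ix_j'z}G\big)=a_je^{-ix_jz}(F_1+v_jG). \tag{9}$$

Summing over $j$ yields

$$e^{i\tau z}R=PF_1+VG,\qquad V=\sum_{j\ge2}a_jv_je^{-ix_jz}. \tag{10}$$

We claim that, for small enough $\rho$,

$$\max_j\|v_jG\|_\infty\le C\|R\|_\infty . \tag{11}$$

If not, there is a sequence with $\rho\to0$, $\max_j\|v_jG\|_\infty=1$ and $\|R\|_\infty\to0$. Translate so that $\max_j|v_j(0)G(0)|\ge1/2$. Then multiply all $v_j$ by a constant, and divide $G$ by it, so that

$$\max_j\big(|v_j(0)|+|\partial_zv_j(0)|\big)=1 .$$

This leaves (10) unchanged and gives $|G(0)|\ge1/2$.

Since $\partial_z^2v_j=-i\Delta_j\partial_zv_j$ and $\Delta_j\to0$, the $v_j$ converge to polynomials $v_j^*$ of degree at most one, not all zero. The products $v_jG$ lie in the unit ball of $B_{\sigma+\rho}$, so they converge to elements of $B_\sigma$. By F3, $G\to G^*\not\equiv0$. Dividing by a nonzero $v_j^*$ shows that $|G^*(z)|\le C'e^{\sigma|\operatorname{Im}z|}$ for some $C'$.

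Moreover, $V\to V^*=\sum_{j\ge2}a_j^*v_j^*e^{-ix_j^*z}$. This limit is nonzero and has at most $K-1$ frequencies. The left side of (10) tends to zero, so $PF_1\to-V^*G^*$. By F3, $V^*G^*/P^*$ is entire. Lemma 3 then forces $V^*$ to have $K$ frequencies, a contradiction. This proves (11).

Equations (10) and (11) give $\|PF_1\|_\infty\le C\|R\|_\infty$. Apply Lemma 4 to $P$, with $y=x$. On the real line,

$$N_P\ge|P_{K-1}|=|a_K|\prod_{k<K}|x_k-x_K|\ge\gamma^{K-1}/A .$$

Since $PF_1\in B_{\sigma+3W}$, inequality (8) gives $\|F_1\|_\infty\le C\|R\|_\infty$. Together with (9) and (11), this proves (a).

**(b)** Fix the $\rho$ just obtained. If (b) fails, there is a sequence with $\max_j|\Delta_j|>\rho$, $\|F\|_\infty=1$ and $\|R\|_\infty\to0$. Translate so that $|F(0)|\ge1/2$. Then $F\to F^*\not\equiv0$ and $QG\to P^*F^*\not\equiv0$.

In particular, $Q\not\equiv0$ eventually. It solves (6) with $y=x'$. Rescale $Q$, and $G$ inversely, so that $N_Q(0)=1$. By Lemma 4, $x'\to y^*$ and $Q\to Q^*$. The limit is a nonzero exponential polynomial whose frequencies are among the $y_k^*$.

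The products $QG$ are bounded in $B_{\sigma+W}$. So (7) and (8) give

$$|G(\xi)|\le C(1+|\xi|)^{K-1}\qquad(\xi\in\mathbb R),$$

uniformly along the sequence. The function $G(z)e^{i\sigma z}/(z+i)^{K-1}$ is bounded in the upper half-plane, hence bounded there by its supremum on $\mathbb R$. The lower half-plane is symmetric. Therefore

$$|G(z)|\le C(1+|z|)^{K-1}e^{\sigma|\operatorname{Im}z|}.$$

Thus $G\to G^*$, with the same bound and $Q^*G^*=P^*F^*$. By Lemma 3, the frequencies of $Q^*$ are the $K$ numbers $x_j^*+\tau$, for some $\tau$. Both lists are ordered, so $y_j^*=x_j^*+\tau$ for every $j$. Then all $\Delta_j$ tend to zero, a contradiction. ∎

**Proof of Theorem 1.** Let $\varphi$ be the Fourier transform of a smooth function supported in $[-\eta/2,\eta/2]$, with $\varphi(0)=1$. Put $r=h*s-h'*s'$. For $\omega\in\mathbb R$, apply Lemma 5 to

$$F=\varphi(\cdot-\omega)\hat h,\qquad G=\varphi(\cdot-\omega)\hat{h}' .$$

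Both belong to $B_\sigma$, and $R=\varphi(\cdot-\omega)\hat r\in B_{\sigma+W}\cap L^2$.

Which case of Lemma 5 applies depends only on the positions, and not on $\omega$. Let $f=p_j-p_j'$ in case (a), and $f=h$ in case (b). Evaluating at $z=\omega$ and using F2 gives

$$|\hat f(\omega)|^2\le C\|R\|_\infty^2\le C\int_\Theta|\varphi(\xi-\omega)|^2|\hat r(\xi)|^2\,d\xi .$$

Multiply by $m(\omega)^2$, apply (2) and integrate over $\omega$. We obtain

$$\|f\|_m^2\le C\kappa^2\Big(\int(1+|u|)^{2\beta}|\varphi(u)|^2\,du\Big)\|r\|_m^2 .$$

The integral is finite, because $\varphi$ is a Schwartz function. This proves both cases. ∎

## II. Additional results

### A. Necessity of the hypotheses

Each example gives a different explanation with $e=0$. In the first three, $h$ is chosen with support short enough for $h'$ to be a kernel.

1. **The span threshold cannot be lowered.** If $x_K-x_1<L$, take $h'=(h*s)(\cdot+x_1)$ and $s'=\delta_{x_1}$.
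2. **Some resonances must be excluded.** For $d<L<2d$, take $s=\delta_0+2\delta_d+\delta_{2d}$. Use $s'=\delta_0+\delta_d$ and $h'=h*s'$.
3. **Two spikes are not enough at this threshold.** For $2d<L<3d$, take $s=\delta_0+\delta_{3d}$. Use $s'=\delta_0+\delta_d$ and $h'=h*(\delta_0-\delta_d+\delta_{2d})$.
4. **The rival's spike count must be limited.** A box kernel is the sum of two half-width boxes, which gives an explanation with up to $2K$ spikes.

### B. Images and volumes

**Corollary 5.** *In $\mathbb R\times\mathbb R^{q}$, let $h,h'\in L^2$ be supported in $[-L/2,L/2]\times\mathbb R^q$. Assume the hypotheses of Theorem 1 for the amplitudes and for the first coordinates of the spikes, and define $\Delta_j$ from those coordinates. Let $m(\xi,\zeta)$ be bounded, and admissible in $\xi$ with parameters independent of $\zeta$. Then (a) and (b) hold with the same constants.*

*Proof.* Take the Fourier transform in the last $q$ variables. For almost every $\zeta$, this gives a one-dimensional instance in which the amplitudes are multiplied by phases. The case that applies does not depend on $\zeta$. Square the inequality of Theorem 1 and integrate over $\zeta$. ∎
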